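# SEQUENTIAL DENSITY ESTIMATION WITH FINITE MEMORY: LIMIT EXPERIMENT AND EXACT MINIMAX RISK

Claude

*Autonomous unpublished manuscript*

*SUMMARY.* Estimators which read the observations once and keep at most $S$ bits are studied, for known sample size $n$ and densities uniformly close to the uniform density. When $S$ is large compared with the number of wavelet coefficients to be estimated, their best asymptotic risk under bounded additive losses is that of a sequential experiment in Wald's sense. In this experiment each coefficient is the drift of a Brownian motion, and only a limited number can be watched at once. The exact asymptotic minimax mean integrated square error follows, locally at the uniform density, for every Besov body with $1\le p,q\le\infty$ and $s>1/p$, whenever $S\gg(n/\log n)^{1/(2s+1)}$.

## 1. INTRODUCTION

Recursive estimators of a density were investigated by Yamato (1971) and Deheuvels (1974). Prakasa Rao (1979) built them from the delta-sequences of Walter and Blum (1979) and obtained their mean square error and limit distribution. Hall and Patil (1994) compared on-line kernel estimators with off-line ones.

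Such estimators allow the sample to be thrown away. Yet to ask only that $f_{n+1}$ be computable from $f_n$, $n$ and $X_{n+1}$ is to ask very little, since a function can encode the whole sample. The search for the best sequential estimator becomes a definite problem once the record carried forward is limited to $S$ bits.

Work on this problem has given orders of magnitude. Quan and Lin (2022) bound the memory needed for one-pass regression. Braverman, Garg and Woodruff (2020) and Braverman et al. (2024) show that following a random walk takes a logarithmic number of bits per coordinate. Wu, Wang and Deng (2026) find the minimax rate for a Gaussian mean in a ball. Berg, Ordentlich and Shayevitz (2023) survey the area. Exact constants are known when only the final answer is limited (Zhu and Lafferty, 2018), and when nothing is limited (Donoho and Johnstone, 1998).

Our aim is to identify the limit experiment. We show that estimation which is sequential in the recursive sense reduces to estimation which is sequential in the sense of Wald (1947), with memory as the price of observation. The reduction holds in both directions, and so it gives exact risks for arbitrary bounded priors and for Besov bodies. The results are local at the uniform density, and they require the memory to be of larger order than the number of coefficients estimated.

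The idea of charging a state for information of every age comes from Braverman, Garg and Woodruff (2020). Brownian limits for sequential experiments appear in Le Cam (1979) and Adusumilli (2021). We also use the minimax Bayes method of Donoho and Johnstone, Robbins' (1951) device of learning the prior, and McNaughton's (1959) scheduling rule. The averaged capacity constraint is like that of Whittle (1988).

Section 2 gives the definitions and the main result. The limit experiment is derived in Section 3 and applied to mean square error in Section 4.

## 2. SEQUENTIAL ESTIMATION WITH FINITE MEMORY

Let $X_1,\dots,X_n$ be independent with density $f$ on $[0,1)$. An *$S$-bit procedure* is a sequence of states $M_0,\dots,M_n$, each ranging over at most $2^S$ values. Here $M_0$ is fixed, and $M_t$ is a function of $t$, $M_{t-1}$, $X_t$ and fresh random numbers. The estimate is a function of $M_n$. These functions are otherwise arbitrary and may depend on $n$ and on the class of densities.

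Let $\{1,\psi_{jl}: j\ge0,\ 0\le l<2^j\}$ be an orthonormal basis of $L_2[0,1)$ such that

$$\sum_l|\psi_{jl}(x)|\le C2^{j/2},\qquad \operatorname{meas}\{\psi_{jl}\ne0\}\le C2^{-j}. \tag{2.1}$$

The Haar and periodized Daubechies bases are examples. Put $\beta_{jl}=\int f\psi_{jl}$. Let $\mathcal F_n$ be the set of densities with

$$\Big\|\Big(2^{j(s+1/2)}\big(2^{-j}\textstyle\sum_l|\beta_{jl}|^p\big)^{1/p}\Big)_{j\ge0}\Big\|_{\ell_q}\le Q,\qquad \|f-1\|_\infty\le\frac1{\log n}, \tag{2.2}$$

with the usual reading when $p=\infty$. For smooth wavelets, $p=q=\infty$ and $s<1$ give the Lipschitz functions of order $s$, in an equivalent norm. Define

$$R(n,S)=\inf\sup_{f\in\mathcal F_n}E_f\|\hat f-f\|_2^2,$$

the infimum being over all $S$-bit procedures.

We now describe the Gaussian problem. A *design* consists of

- a Brownian motion $W$ on a filtered space $(\Omega,(\mathcal G_u),P_0)$;
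- an increasing family of bounded stopping times $(U_t)_{0\le t\le1}$ with $U_0=0$;
- a real $\mathcal G_{U_1}$-measurable decision $d$.

Under $P_\theta$ the process $W$ has drift $\theta$, and $E_\pi$ denotes expectation when $\theta$ has prior $\pi$. One may think of $U_t$ as the time for which a coefficient has been watched when a fraction $t$ of the sample has passed.

Let $\mathcal I$ be a finite set of integers, called a *window*, and let $\pi=(\pi_i)_{i\in\mathcal I}$ be a vector of priors. A *plan* is one design for each $i$. It is *feasible for $(H,B)$* if, for all $t'<t$,

$$U^i_t-U^i_{t'}\le H(t-t'),\qquad \sum_i2^iE_{\pi_i}(U^i_t-U^i_{t'})\le B(t-t'). \tag{2.3}$$

We allow $B=\infty$. We also allow $H=\infty$, in which case (2.3) is replaced by the single condition $\sum_i2^iE_{\pi_i}T^i\le B$, where $T^i=U^i_1$. For a loss function $w$ let

$$v_w(\pi;H,B)=\inf_{\text{feasible plans}}\ \sum_i2^iE_{\pi_i}w(d^i-\theta).$$

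Write $|\pi_i|_p$ for the $L_p$ norm of $\theta$ under $\pi_i$. Let $V(H,B)=V_Q(H,B)$ be the supremum of $v_w$, with $w(x)=x^2$, over all windows and all compactly supported priors satisfying

$$\big\|\big(2^{i(s+1/2)}|\pi_i|_p\big)_i\big\|_{\ell_q}\le Q. \tag{2.4}$$

Finally put

$$m=\frac{(2s+1)S}{s\log_2n}. \tag{2.5}$$

With $H=n$ and $B=nm$, the second condition in (2.3) says that on average at most $m$ coefficients are watched at any moment.

**Theorem 2.1 :** *Let $1\le p,q\le\infty$, $s>1/p$ and $Q>0$. If $S\,(n/\log n)^{-1/(2s+1)}\to\infty$, then*

$$\frac{R(n,S)}{V(n,nm)}\to1,\qquad V(n,nm)\asymp n^{-2s/(2s+1)}+(nm)^{-s/(s+1)}.$$

The proof is in Section 4. Brownian scaling and a shift of the window give, for $k=2^J$ and $c>0$,

$$V(H,B)=k^{-2s}V(Hk^{-2s-1},Bk^{-2s-2}),\qquad V_{\sqrt c\,Q}(H,B)=cV_Q(cH,cB). \tag{2.6}$$

Since $V$ increases with $Q$ and decreases with $H$ and $B$, we have for $c<1$

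$$V(H,B)\le V(cH,cB)\le V(H,B)/c,\qquad V_{\sqrt c\,Q}\ge cV_Q. \tag{2.7}$$

*Remark :* For $B=\infty$ one takes $U_t=Ht$, and $V$ is a minimax Bayes risk of the kind found by Donoho and Johnstone. For $H=\infty$ it is the value of a classical sequential estimation problem; see Corollary 4.2. In general $V$ is given by a variational problem and not in closed form. We make no claim for $S=O((n/\log n)^{1/(2s+1)})$, where storing the answer is itself a constraint.

## 3. GAUSSIAN EXPERIMENT RELATED TO A SEQUENTIAL PROCEDURE

Fix $s>0$ and consider triples $(n,S,k)$, with $k=2^J\to\infty$, such that

$$S/k\to\infty,\qquad H_n=\frac n{k^{2s+1}}\to H,\qquad B_n=\frac{nm}{k^{2s+2}}\to B, \tag{3.1}$$

where $H,B\in(0,\infty]$ are not both infinite. Since $H_n=B_nk/m$, it follows that $\log n\sim(2s+1)\log k$, $H_n=O(J)$ and $m\sim S/(sJ)$.

Put $\theta_{jl}=k^{s+1/2}\beta_{jl}$ and $i=j-J$. Fix a window $\mathcal I$, and let $\pi(f)$ be the vector of the empirical distributions of $(\theta_{jl})_l$ for $i\in\mathcal I$. Let $w\ge0$ be bounded, continuous, even, and nondecreasing on $[0,\infty)$. For a procedure with outputs $d_{jl}$ define

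$$r_n(f)=k^{-1}\sum_{i\in\mathcal I}\sum_lE_f\,w(d_{jl}-\theta_{jl}).$$

**Theorem 3.1 :** *Assume (3.1).*

(i) *Let the $\pi_i$ have compact support. Draw the $\theta_{jl}$, $i\in\mathcal I$, independently from the $\pi_i$, and set the other coefficients to zero. Then every sequence of $S$-bit procedures satisfies*

$$\liminf E\,r_n(f)\ge v_w(\pi;H,B).$$

(ii) *Let $\Pi$ be a weakly compact set of vectors of priors, and let $\epsilon_n\to0$. There are $S$-bit procedures such that*

$$\limsup\ \sup\{r_n(f):\pi(f)\in\Pi,\ \|f-1\|_\infty\le\epsilon_n\}\le\sup_{\pi\in\Pi}v_w(\pi;H,B).$$

The constraint involving $B$ comes from the following lemma.

**Lemma 3.2 :** *Let $g$ be vector valued, with $Eg(X)=0$, $E(\lambda\cdot g(X))^2\le|\lambda|^2$ for all $\lambda$, and $|g|^2\le D$, where $D\ge1$. Let $M_0,\dots,M_N$ be consecutive states of an $S$-bit procedure, $S\ge1$. The state $M_0$ may be random but is independent of the $N$ observations. Put*

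$$Z(a,b)=\sum_{a<t\le b}g(X_t),\quad Y(a,b)=E[Z(a,b)\mid M_a,M_b],\quad A(a,b)=E|Y(a,b)|^2.$$

*Let $\ell$ be a power of two with $DN^\epsilon\le\ell=o(N)$, for a fixed $\epsilon>0$. Cut $[0,N]$ into blocks at a uniformly chosen residue class modulo $\ell$. Then the expected sum of $A$ over the blocks is at most*

$$(2+o(1))\,\frac{NS}{\log_2(\ell/D)},$$

*uniformly in $g$, the law of $X$ and the procedure.*

*Proof :* Extend the observations to all $t\in\mathbb Z$, and let the state be constant before time $0$ and after time $N$. With $\operatorname{Ent}$ denoting entropy in nats, put

$$F(u)=\sum_tA(t,t+u),\qquad\varphi(u)=F(u)/u,\qquad\Phi(u)=\sum_t\operatorname{Ent}(M_{t+u}\mid M_t).$$

We have to bound $\varphi(\ell)$. Note that $\Phi(u)\le(N+u)S\log2$.

Let $a<b<c$. By the Markov property, $Y(a,b)$ and $Y(b,c)$ are orthogonal, and their sum is $E[Z(a,c)\mid M_a,M_b,M_c]$. Hence

$$\mathcal E=A(a,b)+A(b,c)-A(a,c)=E|Y(a,b)+Y(b,c)-Y(a,c)|^2\ge0.$$

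Thus $F$ is subadditive. Also, for $0<\eta<1/10$,

$$E\,Y(a,c)\cdot Y(a,b)\ge(1-\eta)A(a,b)-\mathcal E/(4\eta). \tag{3.2}$$

Fix $\eta$ and a power of two $L\ge2$. Put $u_\nu=\ell L^{\nu-\bar\nu}$ for $0\le\nu\le\bar\nu$, where $\bar\nu$ is the largest integer for which $u_0\ge D\log^2N$. Then $\bar\nu\sim\log(\ell/D)/\log L$.

Let $a<b\le c$ with $u_0\le c-a\le\ell$, and put $\lambda=Y(a,c)/(c-a)$. Apply the variational formula for relative entropy to the law of $M_b$ given $(M_a,M_c)$, and then Jensen's inequality. For the mutual information this gives

$$\mathrm I(M_b;M_c\mid M_a)\ge E\,\lambda\cdot Y(a,b)-(b-a)\,E\log E'e^{\lambda\cdot g(X')},$$

where $E'$ integrates over an independent observation $X'$.

Take $\beta=\eta u_0/(2D)$, which exceeds $1$ for large $N$. For all real $y$,

$$e^y\le1+y+\tfrac12e^\eta y^2+e^{\eta+\beta(y-\eta)}.$$

For fixed $X'$, the variable $\beta Z(a,c)\cdot g(X')/(c-a)$ is a sum of independent centred terms bounded by $1$, with total variance at most $\beta^2D/u_0$. By Jensen's inequality, therefore, $Ee^{\beta\lambda\cdot g(X')}\le e^{\beta^2D/u_0}=e^{\beta\eta/2}$. Since $\beta\eta\ge\frac12\eta^2\log^2N$, we get for large $N$

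$$\mathrm I(M_b;M_c\mid M_a)\ge\frac{E\,Y(a,c)\cdot Y(a,b)}{c-a}-\frac{e^\eta(b-a)A(a,c)}{2(c-a)^2}-N^{-3}. \tag{3.3}$$

The case $b=c$ shows that $\varphi(u_0)=O(NS)$.

The left side of (3.3) equals $\operatorname{Ent}(M_c\mid M_a)-\operatorname{Ent}(M_c\mid M_b)$. Take $b-a=u$ and $c-a=ru$, with $u=u_\nu$ and $2\le r\le L$. Sum over the at most $2N$ values of $a$ that contribute, and use (3.2) and $F(ru)\le rF(u)$. This yields

$$\Phi(ru)-\Phi((r-1)u)\ge\Big(1-\eta-\frac{e^\eta}2\Big)\frac{\varphi(u)}r-\frac{F(u)+F((r-1)u)-F(ru)}{4\eta ru}-2N^{-2}.$$

The numerators in the second term are nonnegative, and their sum over $r$ is $Lu(\varphi(u)-\varphi(Lu))$. Writing $c_1=(1-\eta-e^\eta/2)\sum_{r=2}^L1/r$, we obtain

$$\Phi(u_{\nu+1})-\Phi(u_\nu)\ge c_1\varphi(u_\nu)-\frac L\eta\big(\varphi(u_\nu)-\varphi(u_{\nu+1})\big)-2LN^{-2}.$$

The sequence $\varphi(u_\nu)$ is nonincreasing. Summation over $\nu_0\le\nu<\nu_1$ therefore gives

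$$c_1(\nu_1-\nu_0)\varphi(u_{\nu_1})\le(1+o(1))NS\log2+\frac L\eta\varphi(u_{\nu_0}).$$

With $\nu_0=0$ and $\nu_1=\lceil\sqrt{\bar\nu}\rceil$, this shows that $\varphi(u_{\nu_1})=o(NS)$. Apply it again from that index to $\bar\nu$, to get $\varphi(\ell)\le(1+o(1))NS\log2/(c_1\bar\nu)$. Finally, $c_1/\log L\to1/2$ as $\eta\to0$ and $L\to\infty$. ∎

*Proof of Theorem 3.1(i) :* By (2.1), $\|f-1\|_\infty=O(k^{-s})$. We may assume that the outputs lie in a fixed compact interval containing the supports of the priors.

*Step 1. Blocks.* Split the sample into $J$ segments of nearly equal length. Take a power of two $\ell$ with $\Delta=\ell k^{-2s-1}\asymp J^{-4}$. Let $\alpha$ range over the pairs $(j,l)$ in the window.

In each segment, and for each $f$, apply Lemma 3.2 to $g=(\min f)^{1/2}(\psi_\alpha/f)_\alpha$, with $D=Ck$. Average over the prior, and fix in each segment a residue class for which the averaged bound holds. This divides the sample into nonrandom blocks $(t_{b-1},t_b]$, with $O(H_n/(J\Delta))$ blocks in each segment.

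Let $\mathcal J_{\alpha,b}$ be the Fisher information about $\theta_\alpha$ in $M_{t_b}$, given $M_{t_{b-1}}$. The corresponding score is the conditional expectation of $k^{-s-1/2}\sum\psi_\alpha(X_t)/f(X_t)$, the sum being over the block. As $\log_2(\ell/D)\sim2sJ$, every segment satisfies

$$k^{-1}\sum_\alpha\sum_{b\text{ in the segment}}E\mathcal J_{\alpha,b}\le(1+o(1))B_n/J. \tag{3.4}$$

*Step 2. One coefficient.* Fix $i$ and choose $l$ uniformly at random. Reveal $l$ and all coefficients except $\theta_\alpha$, and then reveal the states $M_{t_b}$ in turn. Let $P^n_x$ be the law of all this when $\theta_\alpha=x$, where $x$ is bounded.

Let $f^0$ be the density with $\theta_\alpha=0$, and put $\zeta_t=k^{-s-1/2}\psi_\alpha(X_t)/f^0(X_t)$. Under $f^0$ these variables are centred and of size $O(k^{-s})$, with variance $(1+o(1))k^{-2s-1}$. The likelihood ratio of the observations in a block is $L_x=\prod(1+x\zeta_t)$. Expanding the product into orthogonal terms gives

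$$\|L_x-1\|_2\le C\Delta^{1/2},\qquad\Big\|L_x-1-x\sum\zeta_t\Big\|_2+\Big\|\partial_xL_x-\sum\zeta_t\Big\|_2\le C\Delta.$$

Moreover $\|\sum\zeta_t\|_4\le C\Delta^{1/2}$, because $k^{-2s}=O(\Delta)$.

Put $y_b=E_0[\sum\zeta_t\mid M_{t_{b-1}},M_{t_b}]$. The likelihood ratio of the $b$th transition is $1+xy_b+\rho_b$. Given the past, $y_b$ and $\rho_b$ are centred under $P^n_0$, and

$$\sigma_b^2:=E_0y_b^2\le(1+o(1))\frac{t_b-t_{b-1}}{k^{2s+1}},\qquad E_0y_b^4+E_0\rho_b^2\le C\Delta^2. \tag{3.5}$$

Still conditionally on the past, the information at $\theta_\alpha=x$ satisfies

$$\mathcal J_{\alpha,b}\ge2E_x[y_b\,\partial_x\log L_x]-E_xy_b^2=2E_0[y_b\,\partial_xL_x]-E_0[y_b^2L_x]\ge\sigma_b^2-C\Delta^{3/2}.$$

Since $H_n\Delta^{1/2}\to0$, inequality (3.4) remains true with $\sigma_b^2$ in place of $\mathcal J_{\alpha,b}$. The expectation in it is still taken under the full prior.

*Step 3. The limit when $H<\infty$.* Let $Y^n_t$ and $U^n_t$ be the sums of $y_b$ and of $\sigma_b^2$ over $t_b\le nt$. By (3.5), the processes $U^n$ are tight and their limits are $H$-Lipschitz. Square integrable martingales which start at zero are tight if their predictable brackets are tight with continuous limits (Jacod and Shiryaev, 2003, Theorem VI.4.13). Along a subsequence, therefore, $(Y^n,U^n,d_\alpha)$ converges in law under $P_0^n$ to some $(Y,U,d)$.

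The number of blocks times $\Delta^2$ tends to zero. So (3.5) shows that $Y$ is continuous and that $Y^n_1$ has bounded fourth moments. Consequently $Y$ and $Y^2-U$ are martingales in the filtration generated by $(Y,U)$, with $d$ adjoined at time $1$.

By (3.5), the quantities $\sum\rho_b$, $\sum\rho_b^2$, $\max|y_b|$ and $\sum(y_b^2-\sigma_b^2)$ all tend to zero in probability. Thus

$$\log\frac{dP^n_x}{dP^n_0}=xY_1^n-\tfrac12x^2U_1^n+o_P(1).$$

The exponential of the limit has mean one, since $U_1\le H$. By Le Cam's third lemma, $(Y^n,U^n,d_\alpha)$ converges under $P^n_x$ to the law tilted by $\exp(xY_1-x^2U_1/2)$.

By the Dambis–Dubins–Schwarz theorem, on an extension of the space $Y_t=W(U_t)$, where $W$ is a Brownian motion in the time-changed filtration. The $U_t$ are stopping times of that filtration, and $d$ is measurable at $U_1$ (Karatzas and Shreve, 1991, Section 3.4.B). We have obtained a design.

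Do this for each $i$, along a common subsequence chosen within one that realizes the lower limit. Level $i$ has $2^ik$ coefficients. So (3.4) and bounded convergence give (2.3), and $Er_n(f)$ converges to the risk of this feasible plan.

*Step 4. The limit when $H=\infty$.* Fix $\bar T$. Now define $Y^n_t$ and $U^n_t$ by summing up to the last block at which $\sum\sigma_b^2\le t\bar T$. This index is a stopping time, because $\sigma_b^2$ is predictable.

If the total of the $\sigma_b^2$ exceeds $\bar T$, replace the output by $0$. By (3.4) and Markov's inequality, this changes the risk by at most $C/\bar T$. Step 3 applies to the stopped experiment, whose limiting brackets are $\bar T$-Lipschitz. It gives a plan with $\sum2^iE_{\pi_i}T^i\le B$. Let $\bar T\to\infty$. ∎

*Proof of Theorem 3.1(ii) :*

*Step 1. Slack.* We first show that $v_w(\pi;cH,cB)\to v_w(\pi;H,B)$ as $c\uparrow1$, uniformly on $\Pi$.

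If $H=\infty$, take no observations with probability $1-c$. If $H<\infty$, replace $U_t$ by $U_{ct}$, and draw the decision from the $P_0$-conditional law of $d$ given $\mathcal G_{U_c}$. The law of the decision under $P_\theta$ changes in total variation by at most $(e^{\theta^2(1-c)H}-1)^{1/2}$. Since $\Pi$ is tight, the claim follows.

Fix $c<1$ and $\delta>0$. It suffices to attain $\sup_\Pi v_w(\pi;cH,cB)+C\delta$.

*Step 2. Finite rules.* Fix $\pi\in\Pi$ and a plan, feasible for $(cH,cB)$, whose risk is within $\delta$ of the optimum. At a further cost $\delta$, its decisions take finitely many values.

If $H<\infty$, put $H'=cH$. If $H=\infty$, let $H'$ be a bound for all the $T^i$, and put $U^i_t=\min(T^i,tH')$. For a large integer $K$ let $h=H'/K^2$ and $N_a=\lceil U_{a/K}/h\rceil$, $0\le a\le K$. Then $0\le N_a-N_{a-1}\le K$.

Let $\xi_\nu$, $1\le\nu\le K^2$, be the increments of $W$ over steps of length $h$. Let $\tilde\xi_\nu$ be the cell containing $\xi_\nu$ in a finite partition of the line into intervals. At step $\nu\ge0$ the design announces which of the $N_a$ equal $\nu$, and it announces $d$ if $N_K=\nu$.

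The *finite rule* draws this announcement from its $P_0$-conditional law given $\tilde\xi_1,\dots,\tilde\xi_\nu$ and the earlier announcements. It reproduces the joint law of cells and announcements under $P_0$. Under $P_\theta$ the error in total variation is at most $E_0|L-E_0[L\mid\tilde\xi]|$, where $L$ is the likelihood ratio of $(\xi_\nu)$. This tends to zero as the partition is refined.

The risk of a finite rule and the means $E_\theta(N_a-N_{a-1})$ are bounded continuous functions of $\theta$. We can therefore choose the partition, and a neighbourhood $O_\pi$ of $\pi$, with the following property. For priors in $O_\pi$, the risk of the finite rules is within $\delta$ of that of the plan under $\pi$, and their means of $N_a-N_{a-1}$ are within $1$ of those of the plan under $\pi$.

*Step 3. Registers.* A *slot* is a run of $\lfloor hk^{2s+1}\rfloor$ fresh observations. To *serve* coefficient $\alpha$ in a slot, add up the terms $k^{-s-1/2}\psi_\alpha(X_t)$ and record the cell containing the total. Round each term, randomly and without bias, to an adjacent multiple of $k^{-s}/J$. Freeze the running sum if it leaves $[-J,J]$.

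Such a register needs $sJ+O(\log J)$ bits. The histories of all the finite rules, and the clocks, need $O(k)=o(S)$ bits. Hence $m'\sim m$ coefficients can be served simultaneously.

Terms equal to zero are not altered by rounding. So, by (2.1), rounding adds variance $O(J^{-2})$. For bounded $\theta_\alpha$, freezing has probability $o(1)$ by Kolmogorov's inequality.

The terms are $O(k^{-s})$, and $\int\psi_\alpha\psi_{\alpha'}f=1_{\{\alpha=\alpha'\}}+O(\epsilon_n)$. Therefore the totals for two distinct bounded coefficients are asymptotically independent and normal, with means $h\theta_\alpha$, $h\theta_{\alpha'}$ and variance $h$. This holds conditionally on the past and uniformly in $f$.

Each coefficient will be served a bounded number of times. So the histories of any two bounded coefficients are within $o(1)$, in total variation, of independent Gaussian runs of their rules. By tightness of $\Pi$, the coefficients exceeding a large constant form a uniformly small fraction. Chebyshev's inequality now gives the following, uniformly in $f$. The average over a level of any bounded function of the history differs from its Gaussian mean under $\pi(f)$ by $o_P(1)$. Likewise, the average expected loss differs from its Gaussian value by $o(1)$.

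*Step 4. Scheduling.* There are $K$ rounds. In round $a$, each coefficient brings its number of recorded increments up to $N_{a-1}+K$, which is enough to determine $N_a$. It thus makes $K$ requests in the first round and $N_{a-1}-N_{a-2}\le K$ requests in round $a\ge2$. These numbers are known when the round begins.

Let $\Lambda_a$ be the total number of requests. List them coefficient by coefficient, and deal them cyclically into $\max(K,\lceil\Lambda_a/m'\rceil)$ slots. No slot receives more than $m'$ requests, or two from the same coefficient. The fraction of the sample used in round $a$ is at most

$$\max\Big\{\frac{Kh}{H_n},\ (1+o(1))\frac{h\Lambda_a}{kB_n}\Big\}+\frac h{H_n}. \tag{3.6}$$

We have $h\Lambda_1/k\le CKh$. If $\pi(f)\in O_\pi$, then with probability tending to one

$$h\Lambda_a/k\le\sum_i2^iE_{\pi_i}\big(U^i_{(a-1)/K}-U^i_{(a-2)/K}\big)+Ch,\qquad a\ge2,$$

where $C$ does not depend on $K$.

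If $H<\infty$, both entries of the maximum in (3.6) are at most $c/K+Ch+o(1)$ for $a\ge2$. If $H=\infty$, the first entry tends to zero and the second entries sum to at most $c+CKh+o(1)$. In either case the total is at most $c+C/K+o(1)$. Choose $K$ so that $c+C/K<(1+c)/2$.

*Step 5. Choice of the rule.* Cover $\Pi$ by finitely many of the $O_\pi$. Before the rounds begin, serve every coefficient once, with a step $h_0$ so small that this uses less than $(1-c)n/4$ observations.

The map taking $\pi_i$ to the law of $h_0\theta+\sqrt{h_0}\,N(0,1)$ is continuous and one-to-one. By compactness, the probabilities of the cells of a sufficiently fine finite partition determine an element of $\Pi$ to any prescribed accuracy. By Step 3, the observed cell frequencies therefore select a member of the cover which contains $\pi(f)$, with probability tending to one uniformly in $f$.

Run the rules of that member on the remaining observations, and output zeros if the sample runs out. As $w$ is bounded, the exceptional events contribute $o(1)$. ∎

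## 4. MEAN SQUARE ERROR

To deduce Theorem 2.1 we must deal with the levels outside the window and with the unbounded loss. A rough thresholding estimator does both.

**Lemma 4.1 :** *Assume (3.1), $1\le p,q\le\infty$ and $s>1/p$, and let $\delta>0$. There is an $S$-bit procedure which uses at most $\delta n$ observations, leaves a record of $O(k)$ bits, and gives estimates $\tilde\theta_{jl}$ such that, uniformly on $\mathcal F_n$, for every fixed $L$,*

$$k^{-1}\sum_{|i|>L}\sum_lE(\tilde\theta_{jl}-\theta_{jl})^2\le C2^{-\epsilon L}+o(1),\qquad\max_{|i|\le L,\ l}E(\tilde\theta_{jl}-\theta_{jl})^4\le C_L.$$

*The constants $C$ and $\epsilon>0$ do not depend on $L$.*

*Proof :* Let $p'=\min(p,2)$, $\omega=2/p'-1$ and $a_i=Q2^{-i(s+1/2)}$. The average of $|\theta_{jl}|^{p'}$ over level $j$ is at most $a_i^{p'}$.

The assumptions imply $\omega<s$ and $p'(s+1)>2$, and also $2s-\omega>1$ when $\omega>0$. Choose $\gamma\in(\omega,s)$. Then choose $\mu\in(1,2)$ so close to $1$ that

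$$(1+\mu)\gamma<2s,\qquad1+\mu(1-p'/2)-p'(s+1/2)<0. \tag{4.1}$$

For $i>\gamma J$ estimate by zero. The loss at such a level is $k^{-1}\sum_l\theta_{jl}^2\le Q^2k^\omega2^{-(2s-\omega)i}$, and these bounds sum to $o(1)$.

For $i\le\gamma J$ put $\tau_i=\kappa2^{-\mu i_+}$, with $\kappa$ small. Let $\hat\theta_{jl}$ be $k^{s+1/2}$ times the mean of $\psi_{jl}$ over $n_i=\lceil\tau_ik^{2s+1}\rceil$ observations, the terms being rounded towards zero to multiples of $n^{-2}$.

A register takes $O(\log n)$ bits, so a constant multiple of $m$ registers fit in half the memory. Treat the levels $i\le0$ as one batch and each higher level as another. The number of observations used is at most

$$C\sum_{0\le i\le\gamma J}(2^ik/m+1)n_i\le C\kappa n(1/B_n+1/H_n)\le\delta n.$$

From now on the constants may depend on $\kappa$.

Write $x=\sqrt{\tau_i}\,\theta_{jl}$ and $e=\sqrt{\tau_i}(\hat\theta_{jl}-\theta_{jl})$. With $t_i=A_0\sqrt{i_+}$ and $A_0$ large, store the integer

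$$z_{jl}=\operatorname{sgn}(x+e)\lfloor(|x+e|-t_i)_+\rfloor,$$

and put $\tilde\theta_{jl}=z_{jl}/\sqrt{\tau_i}$. If $e^*=(|e|-t_i)_+$, then

$$|z_{jl}|\le|x|+e^*,\qquad|z_{jl}-x|\le\min(2|x|,\,2t_i+1)+e^*. \tag{4.2}$$

By (4.1), $2^j/n_i$ is at most a negative power of $k$. Bernstein's inequality gives $P(|e|>t)\le C\exp\{-\epsilon\min(t^2,k^\epsilon t)\}$. Hence $Ee^{*4}\le C2^{-12i_+}$ when $A_0$ is large.

The fourth moment bound now follows from (4.2). The risk at level $i$ is at most $C2^i$ for $i\le0$. For $i>0$ it is at most

$$C2^i\tau_i^{-1}\big\{(t_i+1)^{2-p'}(\sqrt{\tau_i}\,a_i)^{p'}+2^{-6i}\big\},$$

which decreases geometrically by (4.1).

It remains to bound the record. One observation changes $\sum_le^*$ by at most $C(2^j/n_i)^{1/2}$, by (2.1). If $(1+\mu)i\le J/4$, the squares of these changes sum to $O(Jk^{5/4})$. The bounded differences inequality then shows that $\sum_le^*$ exceeds its mean by more than $k^{3/4}$ with probability at most $\exp(-\epsilon k^{1/4}/J)$. On the remaining levels, a union bound shows that every $e^*$ vanishes with probability $1-O(n^{-3})$, if $A_0$ is large.

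So, with probability $1-O(n^{-3})$, we have $\sum_l|z_{jl}|\le b_j$ for all $j$, where

$$b_j=\begin{cases}C(k2^{-\min(s,2)i}+k^{3/4}),&i\ge0,\\ C(2^j2^{|i|(s+1/2)}+k^{3/4}),&i<0.\end{cases}$$

The number of vectors in $\mathbb Z^D$ with $\ell_1$ norm at most $b$ has logarithm $O(\min(D,b)\log(2+D/b+b/D))$. For level $j$ this is $O((1+|i|)\min(2^j,b_j))$, and the sum over $j$ is $O(k)$.

If some bound $b_j$ is violated, set all the estimates to zero. Since $\sum\theta_{jl}^2\le Cn$, this changes the stated moments by $o(1)$. ∎

*Proof of Theorem 2.1 :* We first prove that (3.1) implies

$$k^{2s}R(n,S)\to V(H,B). \tag{4.3}$$

Note that $k^{2s}\|\hat f-f\|_2^2\ge k^{-1}\sum(\hat\theta_{jl}-\theta_{jl})^2$, with equality if $\int\hat f=1$. Put $w_A(x)=\min(x^2,4A^2)$.

*Lower bound.* Take priors on $[-A,A]$ which satisfy (2.4) strictly. The random density in Theorem 3.1(i) belongs to $\mathcal F_n$ with probability tending to one, by the law of large numbers. For these priors, $w_A$ and the squared loss give the same value $v$. Theorem 3.1(i) and the last inequality in (2.7) therefore give $\liminf k^{2s}R\ge V(H,B)$.

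*Upper bound.* For the window $|i|\le L$, let $\Pi$ be the compact set of all vectors of priors satisfying (2.4). We claim that $v_{w_A}(\pi;H,B)\le V(H,B)$ on $\Pi$, even when the supports are unbounded.

To see this, move tails of mass at most $\epsilon$ to the origin, and take a nearly optimal plan for the resulting priors. If $H=\infty$, stop it at time $\bar T$, at a cost $O(1/\bar T)$. Under $\pi$, its risk and the constant $B$ in (2.3) increase by $O(\epsilon)$, for fixed $\bar T$. Taking no observations with probability $O(\epsilon)$ restores feasibility. Let $\epsilon\to0$ and then $\bar T\to\infty$.

Now run the procedure of Lemma 4.1. Then run that of Theorem 3.1(ii), with loss $w_A$, on the remaining $(1-\delta)n$ observations and $S-O(k)$ bits. Outside the window use $\tilde\theta$. Inside it use the point $\hat\theta$ of $[\tilde\theta-A,\tilde\theta+A]$ nearest to $d$. Then

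$$(\hat\theta-\theta)^2\le w_A(d-\theta)+4(\tilde\theta-\theta)^2\,1\{|\tilde\theta-\theta|>A\}.$$

By (2.7),

$$\limsup k^{2s}R\le\frac{V(H,B)}{1-\delta}+C2^{-\epsilon L}+\frac{C_L}{A^2}.$$

Let $A\to\infty$, then $L\to\infty$, then $\delta\to0$. This proves (4.3).

Lemma 4.1 and the lower bound show that $V(H,B)<\infty$. It is also positive. Indeed, under a two-point prior, the relative entropy between the two laws of $d$ is at most $C\min(H,B)$ for every feasible plan.

Every finite pair $(H,B)$ arises from some sequence satisfying (3.1). Suppose finite pairs $(H_a,B_a)$ tend to an admissible pair $(H,B)$. For each $a$, choose a triple far enough along a sequence belonging to $(H_a,B_a)$. These triples satisfy (3.1) with limit $(H,B)$, so (4.3) gives $V(H_a,B_a)\to V(H,B)$.

Finally, under the hypothesis of the theorem, choose a power of two

$$k\asymp\min\{n^{1/(2s+1)},(nm)^{1/(2s+2)}\}.$$

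Then $S/k\to\infty$ and $\min(H_n,B_n)\asymp1$. So every subsequence has a further subsequence satisfying (3.1). Along it, by (2.6) and (4.3), both $k^{2s}R(n,S)$ and $k^{2s}V(n,nm)=V(H_n,B_n)$ tend to the same finite positive limit. ∎

When the memory is too small for the classical rate, the answer is expressed through Wald's problem with a cost $\lambda$ per unit of observation. Define

$$G(a,\lambda)=\sup_\pi\ \inf_{T,d}E_\pi[(d-\theta)^2+\lambda T],$$

the supremum being over compactly supported priors with $|\pi|_p\le a$.

**Corollary 4.2 :** *Under the assumptions of Theorem 2.1, suppose that $S=o(n^{1/(2s+1)}\log n)$. Then $R(n,S)\sim V(\infty,nm)$. If $q=\infty$, then*

$$V(\infty,B)=\sup_{\lambda>0}\Big\{\sum_{i\in\mathbb Z}2^iG(Q2^{-i(s+1/2)},\lambda)-\lambda B\Big\}. \tag{4.4}$$

*If $p=q=\infty$, this is strictly smaller than the value obtained when the stopping times must be independent of the Brownian motions.*

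*Proof :* Here $H=\infty$, so the first assertion follows from (4.3), (2.6) and (2.7).

For fixed priors, the attainable pairs of observation time and risk form a convex set, since plans can be randomized. Lagrange duality and an exchange of suprema give (4.4). With independent stopping times the same formula holds with $G^0$, defined like $G$ but with constant $T$.

Let $p=\infty$. We have $G\le G^0\le\min(a^2,2\sqrt\lambda)$. Also $G$ increases with $\lambda$ while $G/\lambda$ decreases. So the series in (4.4) is continuous in $\lambda$ and is $O(\lambda^{s/(2s+1)})$. The supremum is therefore attained at some $\lambda>0$, and it suffices to show that $G(a,\lambda)<G^0(a,\lambda)$ for large $a$.

The Bayes risk is upper semicontinuous in the prior, so some prior on $[-a,a]$ attains $G(a,\lambda)$. If $G=G^0$, a constant time $t$ is optimal for this prior among all stopping times.

The posterior variance $\Gamma_t$ has drift $-\Gamma_t^2$. Hence $\Gamma_t^2\le\lambda$ almost surely, for otherwise it would pay to continue briefly on the event $\Gamma_t^2>\lambda$.

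If $t=0$, this gives $G\le\sqrt\lambda$. But the van Trees inequality gives $G^0\ge2\sqrt\lambda-C\lambda/a^2$, a contradiction for large $a$.

If $t>0$, optimality among constant times gives $E\Gamma_t^2=\lambda$, so that $\Gamma_t=\sqrt\lambda$ almost surely. But $\Gamma_t$ is the derivative of the posterior mean with respect to $W_t$, and the posterior mean is bounded. This is again a contradiction. ∎

*Example :* Let the window be $\{0\}$ and the prior be uniform on $\{-a,a\}$. Take $H=\infty$ and $w(x)=\min(|x|/2a,1)$. For the Haar basis, the problem is to find the directions of bias of $k$ coins from a single stream.

The relative entropy between drifts $a$ and $-a$ grows at rate $2a^2$. So an average error probability $\varepsilon<1/2$ requires

$$2a^2E_\pi T\ge(1-2\varepsilon)\log\frac{1-\varepsilon}\varepsilon.$$

Equality holds for Wald's test, which stops when $|W|$ reaches $(2a)^{-1}\log((1-\varepsilon)/\varepsilon)$. This test can be approximated by bounded ones and performs equally under both drifts. By Theorem 3.1, the smallest expected fraction of wrong signs attainable with $S$ bits converges to the root $\varepsilon\in(0,1/2)$ of

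$$(1-2\varepsilon)\log\frac{1-\varepsilon}\varepsilon=2a^2B.$$

Sharing the registers equally among the coins gives instead the error probability $P\{N(0,1)>a\sqrt B\}$. As $B\to\infty$, the optimal error exponent is four times as large.
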